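# On the Value of Incompletely Recorded Lost Sales in the Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a repeated newsvendor problem with unknown discrete demand, in which the firm observes its sales and records each lost sale independently with probability $p$. The demand distribution is separated from the critical fractile by $\varepsilon$, and performance is measured by minimax regret. We first determine exactly how precisely $p$ must be known for regret to stay bounded over time. For known $p\ge 1/2$, the infinite-horizon regret is of order $1/\varepsilon$, as if demand were observable. For known $0<p<1/2$, it is asymptotic, as $\varepsilon\to0$, to
$$\frac{bh\,(1-2p)^3}{2p\,[\,b+h(1-2p)^2\,]}\cdot\frac{\log(1/\varepsilon)}{\varepsilon},$$
where $b$ and $h$ are the underage and overage costs. Attaining this value requires orders that are suboptimal under every admissible distribution. A firm that never orders more than the known upper bound on the optimal quantity pays, asymptotically, exactly twice as much.

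*Key words:* demand censoring; lost sales; newsvendor; minimax regret; binomial thinning

## 1. Introduction

When a product is out of stock, some customers leave a trace: they ask an associate, or request a restock notice. The others leave silently. A firm that tries to record lost sales therefore obtains a random fraction of them. This paper asks what such a record is worth.

Our starting point is Besbes and Muharremoglu (2013). For discrete demand, they show that minimax regret grows logarithmically with the horizon when only sales are observed, and is bounded when the firm also learns whether any sale was lost. They note in a footnote that practical procedures reveal a stockout only with some likelihood, but their analysis takes the indicator to be exact.

The distinction matters. Suppose a firm stocks ten units, sells them all, and hears from nobody. Demand may have been exactly ten, or any number of further customers may have kept silent. The probability of missing the stockout depends on how many customers were lost, and hence on the part of the distribution that censoring hides. The record is thus a noisy indicator whose error rate is unknown, even when the reporting rate $p$ is known.

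### 1.1. Summary of Main Results

Let $\beta$ be the critical fractile, $\varepsilon$ the separation of the demand distribution from it, and $M$ a known bound on the optimal order.

When the reporting rate is only known to lie in $[p_1,p_2]$, we show that bounded regret is achievable if and only if
$$\frac{p_2}{p_1}<\frac{1-\beta+\varepsilon}{1-\beta-\varepsilon}\tag{1}$$
(Theorem 1). A low rate that is known accurately suffices, whereas a high rate that is known only roughly does not.

When $p>0$ is known, regret is always bounded, and recording procedures differ through the size of the bound. For $p\ge1/2$, a policy with no active exploration matches the order $1/\varepsilon$ of the observable demand case (Theorem 2). For $p<1/2$, an additional factor $\log(1/\varepsilon)$ is unavoidable over long horizons. Our main results, Theorems 3 and 4, give matching bounds that include the leading constant and its dependence on the horizon.

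In this last regime, exploration takes two forms. The first is to stock one extra unit, and it accounts for the leading term of the regret. The second is a short campaign of orders of size proportional to $\log(1/\varepsilon)$, far above $M$. The campaign has a negligible cost, yet it halves the amount of one-unit exploration that is needed.

### 1.2. Connection to Inventory Learning and Bandit Problems

Without a separation assumption, regret of order $\sqrt T$ is achievable from sales alone, up to logarithmic factors (Lugosi et al. 2017). That criterion therefore hardly distinguishes between recording procedures. Jain et al. (2015) study another partial signal, the timing of stockouts, in a Bayesian model. Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) quantify the value of censored data collected offline. We are not aware of a regret analysis with randomly recorded lost customers.

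In multiarmed bandits, Degenne et al. (2018) show that occasional free observations make regret bounded and logarithmic in their frequency. They also use the principle, on which we rely, that paid exploration need only cover the time until free data become conclusive. Their free observations are unbiased samples, whereas ours must be deconvolved. Our use of sequential tests with a known gap is in the spirit of Garivier et al. (2016).

### 1.3. Connection to Population Recovery

Estimating $\mathbb P\{U=0\}$ from binomially thinned copies of a count $U$ is the core of lossy population recovery (Dvir et al. 2012, Moitra and Saks 2013). Polyanskiy et al. (2017) prove that accuracy $\varepsilon$ requires about $\varepsilon^{-2\max\{1,(1-p)/p\}}$ samples. The threshold $p=1/2$ and this exponent are theirs, and the generating function in our lower bound is a variant of their construction. The unbiased estimator in §4.1 is standard in that literature. Laguerre polynomials, which we use in Lemma 1, also appear in the smoothed estimators of Orlitsky et al. (2016) and Polyanskiy et al. (2017).

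These results concern a fixed observation channel. A newsvendor chooses among infinitely many channels, one for each order quantity, and each has its own price. The leading constant and the factor of two both come from this choice.

## 2. Problem Formulation

Demands $D_1,D_2,\dots$ are i.i.d. on the nonnegative integers, with distribution function $F$ and finite mean. Inventory is perishable. Orders $x_t$ are nonnegative integers not exceeding a capacity $K\le\infty$. The expected cost of ordering $x$ is
$$C(F,x)=h\,\mathbb E(x-D)^++b\,\mathbb E(D-x)^+,\qquad b,h>0.$$
With $\beta=b/(b+h)$, it is minimized at $x^*=\min\{x:F(x)\ge\beta\}$.

### 2.1. Information and Admissible Policies

After period $t$, the firm observes sales $S_t=\min\{D_t,x_t\}$ and a number of reports
$$R_t\sim \mathrm{Bin}\big((D_t-x_t)^+,\,p\big).$$
Customers decide whether to report independently of everything else. We write $q=1-p$. A policy is admissible if each order depends only on past observations and independent randomization. The cases $p=0$ and $p=1$ correspond to censored and observable demand.

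### 2.2. Assumptions and Objective

We use the class of Besbes and Muharremoglu (2013). Fix an integer $M$ with $1\le M\le K$, and $0<\varepsilon\le\min\{\beta,1-\beta\}/2$. Let $\mathcal F_\varepsilon$ consist of the distributions with $x^*\le M$ and $|F(x)-\beta|\ge\varepsilon$ for $x=x^*-1,x^*$. Demand itself need not be bounded. The minimax regret over $T\le\infty$ periods is
$$\mathcal R_p(\varepsilon,T,K)=\inf_\pi\sup_{F\in\mathcal F_\varepsilon}\mathbb E^\pi\sum_{t=1}^T\big[C(F,x_t)-C(F,x^*)\big].$$
When the firm knows only that $p\in[p_1,p_2]$, the supremum is also over $p$, and we write $\mathcal R_{[p_1,p_2]}$.

## 3. The Case of an Uncertain Reporting Rate

Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli distributions.

**Theorem 1.** *Let $0<p_1\le p_2\le1$. If (1) holds, then $\mathcal R_{[p_1,p_2]}(\varepsilon,\infty,K)<\infty$. Otherwise,*
$$\liminf_{T\to\infty}\frac{\mathcal R_{[p_1,p_2]}(\varepsilon,T,K)}{\log T}\ge\frac{(b+h)\,\varepsilon}{\mathrm{kl}(\beta+\varepsilon,\beta-\varepsilon)}.$$

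For example, with $\beta=2/3$ and $\varepsilon=0.01$, the largest plausible rate may exceed the smallest by only about 6%.

**Proof Sketch and Intuition.** If (1) fails, fewer but more vocal customers can be indistinguishable from more numerous but quieter ones. If (1) holds, the firm can audit an order quantity without leaving it. The audit rests on the following decomposition, in which $L_n(t)=\sum_{k}\binom nk(-t)^k/k!$ is the Laguerre polynomial.

**Lemma 1.** *Let $p,\nu\in(0,1]$ and $\tau>0$. Put $\lambda=q+p\nu$, $p_\nu=p\nu/\lambda$ and $\alpha_\nu=(1/p_\nu-2)^+$. Define*
$$\varphi(r)=\nu^r\int_0^\tau e^{-t}L_r(t/p_\nu)\,dt,\qquad \psi(\ell)=\lambda^\ell\int_\tau^\infty e^{-t}L_\ell(t)\,dt .$$
*Then, for all integers $\ell,r\ge0$,*
$$\mathbb E\,\varphi(\mathrm{Bin}(\ell,p))+\psi(\ell)=\mathbf 1\{\ell=0\},\qquad|\varphi(r)|\le\tau e^{\alpha_\nu\tau/2},\qquad|\psi(\ell)|\le2\lambda^\ell e^{-\tau/2}.$$

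The indicator of no lost sales thus splits into a part that can be estimated from reports and a small remainder.

The policy combines two routines. The first uses sales only.

**Algorithm 1** (Search$(H)$). For $x=M-1,\dots,0$, order $x+1$ repeatedly and sum the terms $\mathbf 1\{S_t\le x\}-\beta$ until the sum leaves $(-H,H)$. If it exits below, stop and return $x+1$. If all $M$ sums exit above, return $0$.

For the second routine, assume (1) and define $\eta\in(0,\varepsilon]$ by
$$2\eta=(p_1/p_2)(1-\beta+\varepsilon)-(1-\beta-\varepsilon).$$
Let $\varphi_0$ be the function $\varphi$ of Lemma 1 for the rate $p_2$, with $\nu=1$ and $\tau=2\log(4/\eta)$. Let $A\ge1$ be the bound that the lemma gives for $|\varphi_0|$. Set $N=\lceil(16A^2/\eta^2)^2\rceil$ and $H_N=\varepsilon^{-1}\log N$.

**Algorithm 2** (Hold$(y)$). For $j=1,2,\dots$, order $y$ for $jN$ periods. Keep $y$ if, over this block,

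- (i) the fraction of periods with $S_t<y$ is less than $\beta$, and
- (ii) the average of $\varphi_0(R_t)$ exceeds $\beta+\varepsilon-\eta$.

Otherwise, replace $y$ by the output of Search$(jH_N)$.

## 4. The Case of a Known Reporting Rate

### 4.1. Reporting Rates of at Least One Half

**Algorithm 3.** Start with $V_0=\dots=V_{M-1}=0$. In each period, order the smallest $i$ with $V_i\ge0$, or order $M$ if there is none. Add $\mathbf 1\{S_t\le i\}-\beta$ to $V_i$ for each $i<x_t$. If $x_t<M$, add $(-q/p)^{R_t}-\beta$ to $V_{x_t}$.

**Theorem 2.** *If $p\ge1/2$, Algorithm 3 has regret at most $3(b+h)M^2/\varepsilon$ for every $F\in\mathcal F_\varepsilon$ and every $T$. If $T\ge\varepsilon^{-2}$, every policy has worst-case regret at least $c/\varepsilon$, even when demand is observable, where $c>0$ depends only on $b$ and $h$.*

The statistic $(-q/p)^{R_t}$ is unbiased for $F(x_t)$, and it is bounded precisely when $p\ge1/2$. In that case it can take the place of the lost sales indicator.

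### 4.2. Reporting Rates Below One Half

Fix $p\in(0,1/2)$, $b$, $h$ and $M$, and let $\varepsilon\to0$. Define
$$\Lambda=\log\frac1\varepsilon,\qquad s=1-2p,\qquad\alpha=\frac sp,\qquad v=\Big[\frac1\beta+\frac1{(1-\beta)s^2}\Big]^{-1}.$$
The horizon $T=T(\varepsilon)\le\infty$ is assumed to satisfy $\log(T\varepsilon^2)/\Lambda\to a\in(0,\infty]$.

We call the capacity $K=K(\varepsilon)\ge M$ *small* if $K/\Lambda\to0$, as when $K=M$. We call it *large* if $K/\Lambda\to\infty$, as when $K=\infty$. Set
$$a^*=\begin{cases}\min\{a,2\alpha\}&\text{for small capacity,}\\ \min\{a,\alpha\}&\text{for large capacity.}\end{cases}$$

#### 4.2.1. A Lower Bound

**Theorem 3.** *For small or large capacity,*
$$\liminf_{\varepsilon\to0}\ \frac{\varepsilon}{\Lambda}\,\mathcal R_p(\varepsilon,T,K)\ge\frac{(b+h)\,v\,a^*}{2}.$$

**Proof Sketch and Intuition.** We construct two distributions with optimal orders 0 and 1. Their tails differ by an oscillating sequence that thinning almost erases, so that ordering 0 reveals almost nothing for about $\varepsilon^{-2-a^*}$ periods. Before settling on 0 for that long, a policy must drive its error probability down to about $\varepsilon^{a^*}$. Each order of one unit supplies information $2\varepsilon^2/v$ and costs $(b+h)\varepsilon$, which gives the bound.

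Larger oscillations conceal the difference for longer, but large orders can see them directly. This is how capacity enters.

#### 4.2.2. An Asymptotically Optimal Policy

The variance $v$ is attained by using the *parity* of the number of reports as a control variate. When the firm orders $y$, the parity $(-1)^{R_t}$ has mean $m=\mathbb E\,s^{(D-y)^+}$. Let $u=v/((1-\beta)s^2)$, so that $1-u=v/\beta$. When the firm orders $y+1$, it can compute
$$Z_t=\begin{cases}1-u&\text{if }S_t\le y,\\-us\,(-1)^{R_t}&\text{if }S_t=y+1.\end{cases}$$
Then
$$\mathbb EZ_t=(1-u)F(y)-u\,\mathbb E[s^{D-y};D>y]=F(y)-um,\tag{2}$$
$$\mathbb EZ_t^2=(1-u)^2F(y)+u^2s^2(1-F(y))\le v+|F(y)-\beta|.\tag{3}$$
The inequality holds because the middle expression is affine in $F(y)$, has slope in $[-1,1]$, and equals $v$ at $F(y)=\beta$.

Fix $\delta>0$ and put
$$H=\frac{(1+\delta)(a^*+2\delta)\,v\Lambda}{2\varepsilon},\qquad n_0=\lceil\Lambda^4\varepsilon^{-2}\rceil,\qquad n_1=\lceil\varepsilon^{-2-a^*-\delta}\rceil.$$
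Hold is used with $p_1=p_2=p$. To *abort* means to run Search$(H_N)$ and then run Hold from its output.

**Algorithm 4.**

*Step 1 (Candidate).* Let $y$ be the output of Search$(\sqrt\Lambda/\varepsilon)$.

*Step 2 (Parity estimate).* Order $y$ for $n_0$ periods, and let $\hat m$ be the average of $(-1)^{R_t}$. Abort if the fraction of these periods with $S_t<y$ is at least $\beta$. Otherwise, if $y=M$, go to Step 6.

*Step 3 (One-unit exploration).* Order $y+1$ and sum the terms $\xi_t=Z_t+u\hat m-\beta$ until the sum leaves $(-H,H)$ or $\lceil\varepsilon^{-3}\rceil$ periods have passed. Abort unless the sum has exited above.

*Step 4 (Exploitation).* Order $y$ for $n_1$ periods.

*Step 5 (Audit).* Compute an estimate $\hat F$ of $F(y)$ from Lemma 1 as follows, and abort if $\hat F\le\beta$.

- *Small capacity.* Take $\nu=1$ and $\tau=2\log(8/\varepsilon)$. Let $\hat F$ be the average of $\varphi(R_t)$ over Step 4.
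- *Large capacity.* Fix $\nu,\omega\in(0,1)$ with $(1+\omega)\alpha_\nu\le\alpha+\delta/2$. Take $\tau=(1+\omega)\Lambda$ and $k=\lceil\Lambda/\log(1/\lambda)\rceil$. Order $y+k$ for $n_2=\lceil\varepsilon^{-1+\omega/2}\rceil$ periods. Let $\hat F$ be the average of $\varphi(R_t)$ over Step 4, plus the average of $\psi((S_t-y)^+)\mathbf 1\{S_t<y+k\}$ over these $n_2$ periods.

*Step 6.* Run Hold$(y)$.

**Theorem 4.** *For small or large capacity, Algorithm 4 respects the capacity once $\varepsilon$ is small enough, and its worst-case regret is at most $(1+o(1))(b+h)H$. Consequently,*
$$\mathcal R_p(\varepsilon,T,K)\sim\frac{a^*}{2}\cdot\frac{bh\,(1-2p)^2}{b+h(1-2p)^2}\cdot\frac{\log(1/\varepsilon)}{\varepsilon}.\tag{4}$$
*In particular, $\mathcal R_p(\varepsilon,\infty,M)\big/\mathcal R_p(\varepsilon,\infty,\infty)\to2$.*

The constant vanishes cubically as $p\uparrow1/2$. With $b=2$, $h=1$ and $T=K=\infty$, it is $2/9$ at $p=1/4$ and $1/102$ at $p=2/5$.

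**Proof Sketch and Intuition.** Only Step 3 contributes to the leading term. Its cost is proportional to $\log(n_1\varepsilon^2)$, where $n_1$ is the wait until the audit.

Without large orders, the remainder $\psi$ is a bias and must be of order $\varepsilon$. This forces $\tau\approx2\Lambda$ and $n_1\approx\varepsilon^{-2-2\alpha}$. With large orders, the remainder can be measured. It may then be as large as roughly $\sqrt\varepsilon$, since fewer than $1/\varepsilon$ samples estimate so small a quantity to accuracy $\varepsilon$. This permits $\tau\approx\Lambda$ and $n_1\approx\varepsilon^{-2-\alpha}$.

## 5. Conclusions

The precision with which the reporting rate is known decides whether regret is bounded. The level of the rate decides how large the bound is and what kind of exploration is needed.

The logarithmic factor in (4) arises from uncertainty about the tail of demand. If demand were bounded by a fixed constant, $(-q/p)^{R_t}$ would be bounded for every $p>0$. The proof of Theorem 2 would then give regret $O(1/\varepsilon)$, with a constant exponential in that bound.

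Our asymptotics hold $M$ and $p$ fixed. They leave open capacities proportional to $\log(1/\varepsilon)$, where the constant must pass between its two values.

## Appendix A. Proofs

### Preliminaries

We scale costs so that $b+h=1$. Let $g_i=F(i)-\beta$. By monotonicity, $|g_i|\ge\varepsilon$ for all $i\ge0$. The regret of ordering $x$ once is
$$\Delta(x)=\sum_{i=\min\{x,x^*\}}^{\max\{x,x^*\}-1}|g_i|\le\max\{x,M\}.$$
For $y\le M$ with $y\ne x^*$, let $i(y)=y$ if $y<x^*$, and $i(y)=y-1$ if $y>x^*$. Monotonicity also gives
$$\Delta(y)\le M|g_{i(y)}|,\qquad\qquad\Delta(x+1)\le M|g_x|\quad(0\le x<M).\tag{A1}$$

The *cost* of a part of a policy is the expected sum of $\Delta(x_t)$ over its periods. Since $\Delta\ge0$, stopping at $T$ can only reduce it. Each phase starts at a stopping time and uses a constant order, so its observations are conditionally i.i.d. given the past.

We use Hoeffding's inequality in the following form. The average of $n$ i.i.d. variables in $[-B,B]$ exceeds its mean by $z$ or more with probability at most $e^{-nz^2/(2B^2)}$.

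**Lemma 2.** *Consider a random walk with i.i.d. steps $\xi\in[-B,B]$ of mean $d\neq0$, run until it leaves $(-H,H)$.*

*(a) Its expected duration is at most $(H+B)/|d|$.*

*(b) If $\theta>0$ and $\mathbb Ee^{\theta\xi}\le1$, it exits above with probability at most $e^{-\theta H}$.*

*(c) It exits on the side opposite to the sign of $d$ with probability at most $e^{-2|d|H/B^2}$.*

*Proof.* Part (a) is Wald's identity, applied to truncations of the exit time. Part (b) is the maximal inequality for nonnegative supermartingales. For (c), take $d<0$ by symmetry. Hoeffding's lemma gives $\mathbb Ee^{\theta\xi}\le e^{\theta d+\theta^2B^2/2}$, so (b) applies with $\theta=2|d|/B^2$. □

**Lemma 3.** *Search$(H)$ costs at most $M^2(H+1)$. Its output $y$ satisfies $\mathbb P\{y\neq x^*\}\le Me^{-2\varepsilon H}$. If $2\varepsilon H\ge1$, then also $\mathbb E\Delta(y)\le M^2\varepsilon e^{-2\varepsilon H}$.*

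*Proof.* The walk with index $x$ has drift $g_x$. By (A1) and Lemma 2(a), it costs at most $M(H+1)$. Returning a given $y\ne x^*$ requires the walk with index $i(y)$ to exit on the wrong side, which has probability at most $e^{-2|g_{i(y)}|H}$. The last claim follows from (A1), because $ge^{-2gH}$ decreases in $g\ge1/(2H)$. □

**Lemma 4.** *Consider two environments, $+$ and $-$, with demand distributions in $\mathcal F_\varepsilon$ and optimal orders $0$ and $1$, respectively. Let $I(x)$ be the Kullback–Leibler divergence of one period's observation under $+$ from that under $-$, when the order is $x$. Suppose that $I(x)\le\kappa\Delta_+(x)$ for every feasible $x\ge1$. Then, for any policy and any integer $n\le T$, the larger of the two regrets, $\mathcal R$, satisfies*
$$\mathcal R\,e^{\kappa\mathcal R}\ge\tfrac18\,n\varepsilon\,e^{-nI(0)}.$$

*Proof.* By the chain rule, the divergence between the laws of the first $n$ periods is
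$$\mathrm{KL}=\mathbb E_+\sum_{t\le n}I(x_t)\le nI(0)+\kappa\mathcal R.$$
Let $E$ be the event that at least $n/2$ of these orders are positive. The two regrets are at least $\frac12n\varepsilon\,\mathbb P_+(E)$ and $\frac12n\varepsilon\,\mathbb P_-(E^c)$. The Bretagnolle–Huber inequality states that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12e^{-\mathrm{KL}}$ (Lattimore and Szepesvári 2020, Theorem 14.2). Adding the two regrets proves the claim. □

### Proof of Lemma 1

Since $\mathbb E\binom{\mathrm{Bin}(\ell,p')}{k}=\binom\ell k(p')^k$, we have $\mathbb EL_{\mathrm{Bin}(\ell,p')}(t)=L_\ell(p't)$ for any $p'\in[0,1]$. As $1-p_\nu=q/\lambda$,
$$\sum_r\binom\ell r(p\nu)^rq^{\ell-r}L_r(t/p_\nu)=\lambda^\ell\,\mathbb EL_{\mathrm{Bin}(\ell,p_\nu)}(t/p_\nu)=\lambda^\ell L_\ell(t).$$
Hence
$$\mathbb E\varphi(\mathrm{Bin}(\ell,p))+\psi(\ell)=\lambda^\ell\int_0^\infty e^{-t}L_\ell(t)\,dt=\lambda^\ell\sum_k\binom\ell k(-1)^k=\mathbf 1\{\ell=0\}.$$
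Both bounds follow from the classical inequality $|L_n(t)|\le e^{t/2}$ for $t\ge0$ (Szegő 1975, (7.21.3)). □

### Proof of Theorem 1

The first claim follows from the next lemma.

**Lemma 5.** *Assume (1). If Hold is started from a possibly random $y\le M$, it costs at most $2M^2N\,\mathbb P\{y\ne x^*\}+C_M$, where $C_M$ depends only on $M$.*

*Proof.* At order $y$, the report count has the law of $\mathrm{Bin}(U,p_2)$, where $U\sim\mathrm{Bin}((D-y)^+,p/p_2)$. If $y\ge x^*$, then $\mathbb P\{U=0\}\ge F(y)\ge\beta+\varepsilon$. If $y<x^*$, then
$$\mathbb P\{U=0\}\le1-(p_1/p_2)(1-\beta+\varepsilon)=\beta+\varepsilon-2\eta.$$
By Lemma 1, $|\mathbb E\varphi_0(R_t)-\mathbb P\{U=0\}|\le\eta/2$. Thus test (ii) distinguishes $y\ge x^*$ from $y<x^*$ with margin $\eta/2$. Test (i) distinguishes $y\le x^*$ from $y>x^*$ with margin $\varepsilon$. The probability that block $j$ keeps a wrong level or discards the correct one is therefore at most
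$$2e^{-jN\eta^2/(8A^2)}\le2e^{-2j\sqrt N}\le2N^{-2j}.$$

Let $e_j$ be the probability that block $j$ uses a wrong level. Lemma 3 gives $e_{j+1}\le(M+2)N^{-2j}$. Block $j$ costs at most $MjNe_j$. A search follows it with probability at most $e_j+2N^{-2j}$. Since $N\ge\varepsilon^{-2}\ge16$, this search costs at most $M^2(jH_N+1)\le M^2jN$. The total is at most
$$2M^2\sum_{j\ge1}jN(e_j+N^{-2j})\le2M^2Ne_1+C_M.\qquad\square$$

Now suppose that (1) fails. Let demand take values in $\{0,1\}$, with $\mathbb P_\pm\{D=0\}=\beta\pm\varepsilon$. Choose the reporting rates
$$p_+=p_2,\qquad p_-=p_2\,\frac{1-\beta-\varepsilon}{1-\beta+\varepsilon}\in[p_1,p_2].$$
At order 0, a report is equally likely in both environments, so $I(0)=0$. For $x\ge1$, we have $I(x)=\mathrm{kl}(\beta+\varepsilon,\beta-\varepsilon)$ and $\Delta_+(x)\ge\varepsilon$. Lemma 4, with $n=T$ and $\kappa=\mathrm{kl}(\beta+\varepsilon,\beta-\varepsilon)/\varepsilon$, gives $\mathcal Re^{\kappa\mathcal R}\ge T\varepsilon/8$. The second claim follows. □

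### Proof of Theorem 2

With the convention $0^0=1$, we have $\mathbb E(-q/p)^{\mathrm{Bin}(\ell,p)}=(q-q)^\ell=\mathbf 1\{\ell=0\}$. Every update of $V_i$ therefore has conditional mean $g_i$ and lies in an interval of length 2.

Let $N_i$ count the updates of $V_i$ so far. By Hoeffding's lemma, $\exp(-g_iV_i+N_ig_i^2/2)$ is a supermartingale. Hence the probability that $N_i=n$ and $g_iV_i\le0$ hold together at some time is at most $e^{-ng_i^2/2}$.

Whenever the policy orders $y\ne x^*$, the counter $i=i(y)$ satisfies $g_iV_i\le0$ and is then updated. By (A1), the regret is at most
$$\sum_{i<M}M|g_i|\sum_{n\ge0}e^{-ng_i^2/2}\le\sum_{i<M}M|g_i|\Big(1+\frac2{g_i^2}\Big)\le\frac{3M^2}\varepsilon.$$

For the lower bound, take the two Bernoulli demand distributions above, with observable demand. Then $I(x)\le C\varepsilon^2$ for all $x$, where $C=8/(\beta(1-\beta))$. Lemma 4, with $n=\lceil\varepsilon^{-2}\rceil$ and $\kappa=C\varepsilon$, gives $\varepsilon\mathcal R\,e^{C\varepsilon\mathcal R}\ge e^{-2C}/8$. So $\varepsilon\mathcal R$ is bounded away from zero. □

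### Proof of Theorem 3

Fix $a'\in(0,a^*)$ and $\gamma\in(0,1)$. Choose $c_0>a'/\alpha$, with $c_0<2$ for small capacity and $c_0<1$ for large capacity. Put $\tau=c_0\Lambda$, and take $\varepsilon$ small enough that $\tau\ge1$. Positive constants $c,C$ may depend on the fixed parameters, but not on $\varepsilon$ or on the order $x$.

*Step 1: The perturbation.* For a power series $f=\sum_jf_jz^j$, let $\|f\|=\sup_j(j+1)^3|f_j|$. Put $\rho=p/q<1$. We have $1/(q+pz)=q^{-1}\sum_k(-\rho z)^k$, and $j+1\le(k+1)(j-k+1)$ for $0\le k\le j$. Therefore
$$\|f/(q+pz)\|\le C_0\|f\|,\qquad C_0=q^{-1}\sum_k(k+1)^3\rho^k\ge1.\tag{A2}$$

Define
$$W_\tau(z)=(1-z)^6\exp\Big(-\frac{\tau z}{1-z}\Big)=\sum_{\ell\ge0}w_\ell z^\ell.$$
On the open unit disk, $\operatorname{Re}[z/(1-z)]>-1/2$. Each differentiation lowers the power of $1-z$ by at most two and contributes at most one factor $\tau$. Thus $W_\tau$ and $W_\tau'''$ are bounded on the disk by $C\tau^3e^{\tau/2}$. Cauchy's estimates give
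$$\|W_\tau\|\le C\tau^3e^{\tau/2}\qquad\text{for all }\tau\ge1.\tag{A3}$$
Also, $w_0=1$ and $\sum_\ell w_\ell=\lim_{z\uparrow1}W_\tau(z)=0$.

Substitution shows that
$$G_0(z):=W_\tau(q+pz)=p^6e^{-\tau(1/p-1)}W_{\tau/p}(z).$$
Applying (A3) with $\tau/p$ in place of $\tau$ gives
$$\|G_0\|\le C\tau^3e^{-\alpha\tau/2}.\tag{A4}$$

*Step 2: The two distributions.* Let $c_3=1/\sum_{\ell\ge1}\ell^{-3}$. Define a distribution $\mu$ by $\mu_0=\beta$ and
$$\mu_\ell=(1-\beta)\big[(1-\gamma)\,s(1+s)^{-\ell}+\gamma c_3\ell^{-3}\big],\qquad\ell\ge1.$$
It has finite mean, and $\mu_\ell\ge c(\ell+1)^{-3}$. By (A3) and $c_0<2$,
$$\sup_\ell\varepsilon|w_\ell|/\mu_\ell\le C\Lambda^3\varepsilon^{1-c_0/2}\to0.\tag{A5}$$
For small $\varepsilon$, the sequences $\mu\pm\varepsilon w$ are therefore probability distributions with finite mean. They satisfy $F_\pm(0)=\beta\pm\varepsilon$ and $F_\pm(1)\to\beta+\mu_1$. Hence they belong to $\mathcal F_\varepsilon$, their optimal orders are 0 and 1, and
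$$\Delta_+(1)=\varepsilon,\qquad\Delta_+(x)\ge\mu_1/2\quad(x\ge2).\tag{A6}$$

*Step 3: Reduction to a quadratic form.* At order $x$, an observation is either a sales figure $j<x$, or a pair $(x,r)$ indicating a sellout with $r$ reports. Let $P_x$ and $Q_x$ be the images of $\mu$ and of the signed measure $w$ under this channel. The two observation laws are $P_x\pm\varepsilon Q_x$.

By (A5), $\varepsilon Q_x/P_x\to0$ uniformly over orders and outcomes. We use the expansion $(1+z)\log\frac{1+z}{1-z}=2z+2z^2+O(z^3)$ and the fact that $Q_x$ has total mass zero. Uniformly in $x$, this gives
$$I(x)=(2+o(1))\,\varepsilon^2\chi_x,\qquad\chi_x=\sum Q_x^2/P_x.\tag{A7}$$

For $j<x$, we have $Q_x(j)=w_j$ and $P_x(j)=\mu_j$. The number $Q_x(x,r)$ is the coefficient of $z^r$ in $G_x(z)=\sum_{\ell\ge x}w_\ell(q+pz)^{\ell-x}$. These series satisfy
$$G_{x+1}=\frac{G_x-w_x}{q+pz}.\tag{A8}$$

To bound $P_x(x,r)$ from below, note that $p\binom nrp^rq^{n-r}$ is the probability that the $(r+1)$st success in Bernoulli$(p)$ trials occurs at trial $n+1$. That trial number has mean $(r+1)/p$. Since $\mu_{x+n}\ge c(x+1)^{-3}(n+1)^{-3}$, Jensen's inequality yields
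$$P_x(x,r)=\sum_n\mu_{x+n}\binom nrp^rq^{n-r}\ge c\,p^2(x+1)^{-3}(r+1)^{-3}.$$
Consequently, for every series $f$,
$$\sum_r\frac{f_r^2}{P_x(x,r)}\le C(x+1)^3\|f\|^2.\tag{A9}$$

*Step 4: Ordering zero or one unit.* By (A4), (A7) and (A9),
$$I(0)\le C\Lambda^6\varepsilon^{2+\alpha c_0}.\tag{A10}$$

By (A8), $G_1=-1/(q+pz)+G_0/(q+pz)$. The second term has norm $o(1)$, by (A2) and (A4). The coefficients of the first term have absolute values $\rho^r/q$.

Under the geometric component of $\mu$, the variable $D-1$ is geometric with mean $1/s$. Its thinning is geometric with mean $p/s$, and so has probabilities $(1-\rho)\rho^r$. Thus $P_1(1,r)\ge(1-\beta)(1-\gamma)(1-\rho)\rho^r$. Since $q(1-\rho)=s$,
$$\sum_r\frac{(\rho^r/q)^2}{P_1(1,r)}\le\frac1{(1-\gamma)(1-\beta)s^2}.$$
The outcome of zero sales contributes $1/\beta$ to $\chi_1$. Minkowski's inequality and (A9) now give
$$\chi_1\le\frac1{(1-\gamma)v}+o(1).\tag{A11}$$

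*Step 5: Larger orders.* We claim that $\chi_x=o(1/\varepsilon)$ uniformly over feasible $x\ge2$.

For large capacity, the Cauchy–Schwarz inequality and (A3) give
$$\chi_x\le\sum_\ell w_\ell^2/\mu_\ell\le C\Lambda^6\varepsilon^{-c_0}.$$
This suffices because $c_0<1$.

For small capacity, Cauchy's estimate on $|z|=\vartheta\le1/2$ gives $|w_j|\le64\,e^{2\vartheta\tau}\vartheta^{-j}$. As $K=o(\Lambda)$ and $\vartheta$ is arbitrary, $\max_{j\le K}|w_j|\le e^{o(\Lambda)}$. By (A2) and (A8), uniformly in $x\le K$,
$$\|G_x\|\le C_0^x\Big(\|G_0\|+\sum_{j<x}|w_j|\Big)\le e^{o(\Lambda)}.$$
Hence $\chi_x\le\sum_{j<x}w_j^2/\mu_j+C(x+1)^3\|G_x\|^2\le e^{o(\Lambda)}$, which proves the claim.

*Conclusion.* By (A6), (A7), (A11) and Step 5, Lemma 4 applies with
$$\kappa=\frac{(2+o(1))\,\varepsilon}{(1-\gamma)v}.$$
Take $n=\lceil\varepsilon^{-2-a'}\rceil$, which is at most $T$ for small $\varepsilon$. Since $\alpha c_0>a'$, (A10) gives $nI(0)\to0$. Therefore $\varepsilon\mathcal R\,e^{\kappa\mathcal R}\ge\varepsilon^{-a'}/9$.

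It follows that either $\varepsilon\mathcal R\ge\Lambda^2$, or $\kappa\mathcal R\ge a'\Lambda-\log(9\Lambda^2)$. In both cases,
$$\varepsilon\mathcal R/\Lambda\ge(1-\gamma)va'/2-o(1).$$
Letting $\gamma\downarrow0$ and $a'\uparrow a^*$ completes the proof. □

### Proof of Theorem 4

All estimates below are uniform over $F\in\mathcal F_\varepsilon$. A quantity is *negligible* if it is $O(\varepsilon^c)$ for every $c>0$.

Here $\eta=\varepsilon$, so $N$ is bounded by a power of $1/\varepsilon$, and $H_N=O(\Lambda/\varepsilon)$. The parameters $\nu,\omega$ of Step 5 exist because $\alpha_\nu\to\alpha$ as $\nu\uparrow1$. All orders are at most $M$, except for the orders $y+k=O(\Lambda)$ used with large capacity. The policy is thus feasible for small $\varepsilon$.

*Steps 1 and 2.* By Lemma 3, Step 1 costs $O(\sqrt\Lambda/\varepsilon)$, and $\mathbb P\{y\ne x^*\}=o(1)$. By the same lemma, Step 2 costs at most $n_0M^2\varepsilon e^{-2\sqrt\Lambda}=o(1/\varepsilon)$.

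Let $\mathcal G$ be the event that $|\hat m-m|\le\varepsilon/\Lambda$ and that Step 2 aborts if and only if $y>x^*$. By Hoeffding's inequality, $\mathbb P(\mathcal G^c)\le3e^{-\Lambda^2/2}$, which is negligible. The lengths of Steps 3 and 4 are bounded by powers of $1/\varepsilon$, so their cost on $\mathcal G^c$ is negligible.

*Step 3.* Condition on a history in $\mathcal G$ that reaches this step, so that $y\le x^*$ and $y<M$. We have $|\xi_t|\le3$. By (2), the drift is $d=g_y+u(\hat m-m)$. It has the sign of $g_y$, and $|d|\ge(1-1/\Lambda)|g_y|$. By Lemma 2(a), the expected duration is at most $(1+o(1))H/|g_y|$.

If $y=x^*$, each period costs exactly $g_y$. If $y<x^*$, which has probability $o(1)$, each period costs at most $M|g_y|$ by (A1). In total, Step 3 costs at most $(1+o(1))H$.

If $y=x^*$, the walk exits below with probability $o(1)$, by Lemma 2(c). It reaches the time limit with probability $O(\varepsilon\Lambda)$, by Markov's inequality. Step 3 thus aborts a correct candidate with probability $o(1)$.

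*Step 4.* On $\mathcal G$, this step is costly only if $y<x^*$ and the walk of Step 3 has exited above. If $|g_y|>\Lambda\varepsilon$, Lemma 2(c) bounds the probability of that exit by $e^{-c\Lambda^2}$ for some $c>0$, which is negligible.

If $|g_y|\le\Lambda\varepsilon$, then (3) gives $\mathbb E\xi_t^2\le\mathbb EZ_t^2+d^2\le v+o(1)$. With $\theta=2\varepsilon/((1+\delta)v)$, for small $\varepsilon$,
$$\mathbb Ee^{\theta\xi_t}\le1+\theta d+\tfrac12\theta^2e^{3\theta}\,\mathbb E\xi_t^2\le1+\theta\varepsilon\Big[-1+\frac1{1+\delta}+o(1)\Big]\le1.$$
By Lemma 2(b), the walk exits above with probability at most $e^{-\theta H}=\varepsilon^{a^*+2\delta}$. In this case $\Delta(y)\le M\Lambda\varepsilon$. Up to a negligible term, Step 4 therefore costs at most
$$M\Lambda\varepsilon\cdot\varepsilon^{a^*+2\delta}\,n_1=O(\Lambda\varepsilon^{\delta-1})=o(1/\varepsilon).$$

*Step 5.* If $a^*=a$, then $T<n_1$ for small $\varepsilon$, and this step is never reached within the horizon. Suppose instead that $a^*<a$. We show that $|\hat F-F(y)|<\varepsilon$ except with negligible probability.

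For small capacity, $a^*=2\alpha$. By Lemma 1, the bias of $\hat F$ is at most $\varepsilon/4$, and $\sup|\varphi|\le\tau(8/\varepsilon)^\alpha$. Hence $n_1\varepsilon^2/\sup\varphi^2\ge c\,\varepsilon^{-\delta}/\Lambda^2$. By Hoeffding's inequality, a deviation of $\varepsilon/4$ from the mean has negligible probability.

For large capacity, $a^*=\alpha$. Let $U=(D-y)^+$. The second average in $\hat F$ is an average of copies of $\psi(U)\mathbf 1\{U<k\}$. By Lemma 1, the bias of $\hat F$ is at most $2\lambda^ke^{-\tau/2}\le2\varepsilon^{3/2}$. The same lemma gives
$$\sup\varphi^2\le\tau^2\varepsilon^{-\alpha-\delta/2},\qquad\sup\psi^2\le4\varepsilon^{1+\omega},$$
and so
$$\frac{n_1\varepsilon^2}{\sup\varphi^2}\ge\frac{\varepsilon^{-\delta/2}}{\tau^2},\qquad\frac{n_2\varepsilon^2}{\sup\psi^2}\ge\frac{\varepsilon^{-\omega/2}}4.$$
Each of the two averages is thus within $\varepsilon/4$ of its mean, except with negligible probability. The large orders cost at most $(M+k)n_2=o(1/\varepsilon)$.

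In both cases, apart from an event of negligible probability, Step 5 aborts if and only if $y<x^*$.

*Aborts and Step 6.* The candidate is wrong with probability $o(1)$, and a correct candidate is aborted with probability $o(1)$. By Lemma 3, the search that follows an abort contributes $o(1)\cdot M^2(H_N+1)=o(\Lambda/\varepsilon)$.

Within the horizon, Hold can start from a wrong level only in three ways: the search after an abort errs, Step 2 accepts $y>x^*$, or Step 5 accepts $y<x^*$. These have total probability at most $MN^{-2}$ plus a negligible term. By Lemma 5, Hold costs $O(1)$.

*Conclusion.* The total cost is at most $(1+o(1))H$. Letting $\delta\downarrow0$ and applying Theorem 3 gives, in the original units, $\mathcal R_p\sim(b+h)va^*\Lambda/(2\varepsilon)$. Since $(b+h)v=bhs^2/(b+hs^2)$, this is (4). □
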